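# The Reach of PC-MLP: Which Model Classes Can an Elliptical Bonus Explore?

Claude

*Autonomous unpublished manuscript*

## Abstract

The elliptical bonus is a standard exploration tool in Reinforcement Learning (RL). The algorithm PC-MLP of Song and Sun (2021) uses it to learn two incomparable models, and its practical version computes it on features unrelated to the model. We ask which model classes PC-MLP can learn when the bonus features are chosen freely. On finite spaces, the least dimension that works equals the support rank of the matrix recording where two models disagree. On general spaces, a feature map gives polynomial complexity if and only if ellipsoids separate agreement from disagreement. We then show that a Kernelized Nonlinear Regulator (KNR) whose states are angles defeats every elliptical bonus. With $d$ model features, PC-MLP needs $\Omega(2^{d/2})$ iterations, even with random or infinite-dimensional bonus features. Changing only the bonus restores polynomial sample complexity.

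## 1 Introduction

Many provably efficient RL algorithms explore by rewarding state-action pairs whose features fall outside the covariance ellipsoid of past data. PC-MLP (Song and Sun, 2021) combines this bonus with a policy cover, maximum likelihood estimation (MLE) and a planning oracle. The same algorithm learns both linear MDPs and KNRs, although neither model contains the other.

In the analysis of Song and Sun, the bonus uses the features that define the model. In their experiments, the model is a neural network and the bonus uses random features. The bonus features are therefore a separate design choice, which raises a question:

*For which model classes is there some feature map with which PC-MLP learns, and what dimension must it have?*

A natural guess is that small eluder dimension suffices, since that condition supports other exploration bonuses. This guess is false.

We make two contributions. First, we characterize the classes and features for which PC-MLP works. On finite spaces the required dimension is exactly a matrix rank (Theorem 1), and it is unbounded even at eluder dimension three (Corollary 2). On general spaces we give a necessary and sufficient condition (Theorem 4), which covers linear MDPs, KNRs and linear mixtures. Our necessity results exhibit tasks on which the algorithm itself gets stuck.

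Second, we find a control model just beyond this boundary: a KNR whose next state is reduced modulo one. Every elliptical bonus needs exponentially many iterations on it (Theorem 7), while a bonus based on signed sums needs polynomially many (Theorem 8).

Section 2 reviews earlier work, and Sections 3 and 4 describe the setting and the algorithm. Section 5 states the main results and Section 6 gives the signed-sum bonus. Proofs are in the appendix.

## 2 Related Works

The policy cover with an elliptical bonus comes from Agarwal et al. (2020a), and KNRs were analyzed by Kakade et al. (2020). Later work applies the bonus to neural or random features (Ash et al., 2022; Henaff et al., 2022; Radji and Maillard, 2026). Classes of small eluder dimension (Russo and Van Roy, 2013) can be explored with bonuses computed from a version space (Wang et al., 2020; Feng et al., 2021). Huang et al. (2021) relate eluder dimension to information gain for a given kernel class. To our knowledge, no converse for freely chosen bonus features was known.

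The closest work is Li et al. (2022). They use sign rank, with parities as one example, to show that small eluder dimension does not imply a low-dimensional generalized linear representation. Kamath et al. (2020) prove related lower bounds for kernel prediction. These results do not settle our question, because a bonus need not represent the model, depends nonlinearly on the data, and may use infinitely many features.

Several of our tools are borrowed. Support rank is the nondeterministic rank of de Wolf (2003). The counting in Corollary 2 follows Alon et al. (2016). The rescaling in Lemma 13 is a regularized scatter estimator in the style of Maronna (1976), and plays the role of the normalization in Forster (2002). Section 6 uses the classical pigeonhole bound for dissociated sets, and is related to the lattice learning of Helmbold et al. (1992).

## 3 Preliminaries

A *model* is a transition kernel $P(\cdot|s,a)$. A *task* consists of a horizon $H$, an initial distribution, known rewards $r_h(s,a)\in[0,1]$, a policy class $\Pi$, and an unknown true model $P^\star$. Policies may be randomized and may depend on the step. We write $J(\pi;r,P)$ for the expected total reward and set
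$$\mathrm{Gap}(\pi)=\sup_{\pi'\in\Pi}J(\pi';r,P^\star)-J(\pi;r,P^\star).$$

We add early termination to the setting of Song and Sun. At least one action is a *stopping action*, which collects its reward and ends the episode. Its effect is known, so it receives no bonus. Let $\mathcal X$ be the set of all other state-action pairs.

**Assumption 1 (Model Class).** The learner knows a finite class $\mathcal P$ that contains $P^\star$ and at least one other model.

**Assumption 2 (Planning Oracle).** The oracle $\mathrm{OP}(\Pi,r,P)$ returns a maximizer of $J(\pi;r,P)$ over $\Pi$.

**Linear MDPs and KNRs.** Let $\psi:\mathcal X\to\mathbb R^d$ be known, with $\|\psi\|\le1$. A linear MDP has $P(\cdot|x)=\mu\psi(x)$, where $\|\mu v\|_1\le\sqrt d\,\|v\|$ for all $v$. A KNR has $s'=W\psi(x)+\xi$, where $\|W\|_F\le F$ and $\xi\sim\mathcal N(0,\sigma^2I)$.

**Angular KNRs.** Here the state is a vector of angles, measured in turns:
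$$s'=W\psi(x)+\xi \pmod 1 .$$

**Additional Notations.** The *disagreement* of two models is
$$D_{P,Q}(x)=\mathrm{TV}\big(P(\cdot|x),Q(\cdot|x)\big)\in[0,1].$$
We let $d^\pi$ be the law of the state-action pair at a uniformly random step under $\pi$ and $P^\star$. Stopping steps, and steps after them, are recorded as a null symbol at which features, bonuses and disagreements vanish.

## 4 Algorithm Framework

**Algorithm 1: PC-MLP (Song and Sun, 2021) with free bonus features**

*Input:* bonus features $\phi$, hyperparameters $(N,K,M,c,\lambda)$, and $\pi_1\in\Pi$. For $n=1,\dots,N$:

1. Draw $K$ pairs from $d^{\pi_n}$, let $S_n$ be the average of $\phi\phi^\top$ over them, and set $\Sigma_n=\lambda I+\sum_{i\le n}S_i$.
2. Draw $M$ fresh transitions from the cover $\frac1n\sum_{i\le n}d^{\pi_i}$. Choose $\widehat P_n\in\mathcal P$ with log-likelihood within $\beta=\ln(8N|\mathcal P|)$ of the maximum.
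3. Set $b_n(x)=\min\{2c\sqrt{\phi(x)^\top\Sigma_n^{-1}\phi(x)},\,H\}$.
4. Plan $\pi_{n+1}=\mathrm{OP}(\Pi,r+b_n,\widehat P_n)$.

The algorithm uses $N(K+M)$ samples. Step 2 makes the approximate MLE of Song and Sun precise: the slack $\beta$ bounds how far the true model itself is likely to trail the maximizer. As in their theorems, the features may depend on $\mathcal P$, but one feature map must serve all rewards and policy classes.

We say that PC-MLP *attains error* $\epsilon$ if $\frac1N\mathbb E\sum_{n\le N}\mathrm{Gap}(\pi_n)\le\epsilon$ for every task of horizon $H$, every $\pi_1$, and every rule for choosing $\widehat P_n$ in step 2.

We say that it is *trapped at level* $\epsilon$ if there are a task with $H=2$, a policy $\pi_1$ and such a rule for which, with probability at least $3/4$, all of $\pi_1,\dots,\pi_N$ have gap at least $\epsilon$.

## 5 Analysis

### 5.1 Finite Spaces

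Consider the matrix $[D_{P,Q}(x)]$, with a row for each pair of models and a column for each $x\in\mathcal X$. Its *support rank* is the least rank of a real matrix whose zeros are in exactly the same positions.

**Theorem 1 (Exact Dimension).** *Let the state and action spaces be finite. Let $k^\star$ be the support rank of $[D_{P,Q}(x)]$, and let $\Delta$ be the smallest nonzero entry of this matrix.*

1. *There is a map $\phi:\mathcal X\to\mathbb R^{k^\star}$ with which PC-MLP attains any error $\epsilon$ using $\mathrm{poly}(k^\star,H,1/\epsilon,1/\Delta,\ln|\mathcal P|)$ samples.*
2. *For every $\phi:\mathcal X\to\mathbb R^k$ with $k<k^\star$, there is an $\epsilon_0>0$ such that PC-MLP is trapped at level $\epsilon_0$ for all hyperparameters.*

So the required dimension depends only on where the models disagree.

The (combinatorial) *eluder dimension* is the length of the longest sequence $x_1,x_2,\dots$ such that, for each $j$, some $D_{P,Q}$ vanishes at $x_1,\dots,x_{j-1}$ but not at $x_j$. Such a sequence gives a triangular submatrix, so the eluder dimension is at most $k^\star$. There is no bound in the other direction.

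**Corollary 2.** *For infinitely many $n$, there is a class of at most $n+1$ deterministic models with $n$ non-stopping actions whose eluder dimension is at most $3$ and for which $k^\star\ge\sqrt n/(4\log_2 2n)$.*

### 5.2 General Spaces

On continuous spaces, disagreements can be arbitrarily small, so we need a quantitative condition. In this subsection $\phi:\mathcal X\to\mathbb R^k$, $\|\phi\|\le1$, and $0<\delta<\gamma\le1/2$.

**Definition 3 (Separation).** The map $\phi$ *$(\gamma,\delta)$-separates* $\mathcal P$ if, for all $P,Q\in\mathcal P$, there is a matrix $0\preceq A\preceq I/\delta$ such that
$$D_{P,Q}(x)\ge\gamma\ \Rightarrow\ \phi(x)^\top A\phi(x)\ge1,\qquad D_{P,Q}(x)\le\delta\ \Rightarrow\ \phi(x)^\top A\phi(x)\le\gamma .$$

**Theorem 4 (Sufficiency and Necessity).**

1. *If $\phi$ $(\gamma,\delta)$-separates $\mathcal P$, then PC-MLP with*
$$N=\lfloor1/\gamma\rfloor,\quad K=\lceil\beta/\delta\rceil,\quad M=\lceil10N\beta/\delta^3\rceil,\quad c=H,\quad\lambda=\delta/k$$
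*attains error $O\big(H^3\sqrt{\gamma k\ln(1/\delta)}\big)$.*
2. *If it does not, then PC-MLP is trapped at level $\gamma^2/(64k)$ whenever*
$$1024\,kNM(1+c^2/\lambda)\le\gamma^2/\delta .$$

**Corollary 5 (Characterization).** *Consider a family of pairs $(\mathcal P,\phi)$ in which $k$ and $\ln|\mathcal P|$ are polynomial in a size parameter $p$. The following are equivalent.*

- *For all $H$ and $\epsilon$, PC-MLP attains error $\epsilon$ with $N,K,M,c,1/\lambda\le\mathrm{poly}(p,H,1/\epsilon)$.*
- *For every $\gamma$, the map $\phi$ $(\gamma,\delta)$-separates $\mathcal P$ with $1/\delta\le\mathrm{poly}(p,1/\gamma)$.*

The next result identifies what linear MDPs and KNRs have in common: their disagreement is controlled from both sides by a seminorm of the features.

**Proposition 6.** *Let $L\ge1$. Suppose each pair $P,Q$ has a seminorm $\|\cdot\|_*\le L\|\cdot\|$ such that, for all $x$,*
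$$\min\{\|\phi(x)\|_*,1\}/L\ \le\ D_{P,Q}(x)\ \le\ L\,\|\phi(x)\|_*^{1/2}.$$
*Then $\phi$ $(\gamma,\gamma^4/(kL^6))$-separates $\mathcal P$ for every $\gamma$. The hypothesis holds for:*

- *linear MDPs, with $\phi=\psi$ and $L=\sqrt d$;*
- *KNRs, with $\phi=\psi$ and $L=\max\{3,2F/\sigma\}$;*
- *convex mixtures of $d$ known kernels, with $k=d^2$ and $L=2d$.*

The usual bonus for mixtures uses features that change with the value function (Ayoub et al., 2020). Here one fixed map suffices.

### 5.3 Angular KNRs

The lower bounds above use a finite dimension and an unfavorable choice of $\widehat P_n$. The next one needs neither.

**Theorem 7 (Angular KNRs).** *For every $d$, there is a class of at most $4^d$ angular KNRs, with feature and state dimension $d$, $F=d^{3/2}/2$ and $\sigma=1/(16\sqrt d)$, that has the following property.*

*Fix any hyperparameters and any distribution over maps $\phi$ into a Hilbert space. Replace MLE by any rule that builds a transition kernel from the sampled transitions, and let the planner break ties in a fixed order. Then there are a task with $H=2$ and an initial policy such that, with probability $1-O(N^2/2^d)$, all of $\pi_1,\dots,\pi_N$ have gap at least $7/16$.*

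Without the reduction modulo one, the same matrices $W$ form a class that PC-MLP learns with $\mathrm{poly}(d)$ samples. With it, random Fourier features, random networks and kernels designed for the class all fail.

## 6 A Non-Elliptical Algorithm: Signed-Sum PC-MLP

Reduction modulo one respects integer combinations of features, whereas an ellipsoid treats real combinations as explored. This suggests a different bonus. Take $K=1$, and let $x_i$ be the pair drawn in step 1 of iteration $i$. Set $\rho=\min\{1,\sigma/(2FN^2)\}$ and replace step 3 by
$$b_n(x)=H\cdot\mathbf 1\Big\{\big\|\psi(x)-\textstyle\sum_{i\le n}\alpha_i\psi(x_i)\big\|>\rho\ \text{ for all }\alpha\in\{-1,0,1\}^n\Big\}.$$
Like the elliptical bonus, this depends only on the visited pairs.

**Theorem 8 (Signed Sums).** *For every finite class of angular KNRs, Signed-Sum PC-MLP attains error $\epsilon$ with $\widetilde O(H^3d/\epsilon)$ planning calls and $\mathrm{poly}(d,H,1/\epsilon,\ln|\mathcal P|,\ln(2+F/\sigma))$ samples.*

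The failure in Theorem 7 is therefore due to the bonus alone. Theorem 8 counts samples and oracle calls. Evaluating the new bonus is a subset-sum problem, and we claim no efficient algorithm for it.

## 7 Conclusion

We determined which model classes PC-MLP can learn with freely chosen bonus features. The answer is support rank on finite spaces and separation by ellipsoids in general. Small eluder dimension is not enough, and angular KNRs are learnable with a policy cover but need exponentially many iterations under every elliptical bonus.

Our lower bounds use restricted policy classes and task-independent features. They do not cover unrestricted policy classes or features learned from data.

## A Sample Complexity Analysis

Throughout, $D_n=D_{\widehat P_n,P^\star}$.

### A.1 Model Learning from MLE

The following bound is standard (compare Agarwal et al., 2020b).

**Lemma 9.** *With probability at least $1-1/N$, for all $n\le N$,*
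$$\sum_{i\le n}\mathbb E_{d^{\pi_i}}D_n^2\le 5N\beta/M .$$

*Proof.* Condition on the history before step 2 of iteration $n$. Fix $P$, let $\ell$ be its log-likelihood ratio against $P^\star$, and let $u$ be the mean of $D_{P,P^\star}^2$ under the cover. Since $\int\sqrt{pq}\le1-\mathrm{TV}(p,q)^2/2$, we have $\mathbb E\exp(\ell/2)\le\exp(-Mu/2)$.

By Markov's inequality and a union bound, with probability at least $1-1/N$, every $n$ and $P$ satisfy $\ell\le-Mu+2\ln(N^2|\mathcal P|)$. The chosen model has $\ell\ge-\beta$, so $Mu\le5\beta$. ∎

### A.2 Optimism

**Lemma 10.** *If $0\le b_n\le H$ and $HD_n\le b_n+H\eta$ everywhere, then*
$$\mathrm{Gap}(\pi_{n+1})\le3H^2\,\mathbb E_{d^{\pi_{n+1}}}b_n+3H^3\eta .$$

*Proof.* By Lemma 14, every $\pi\in\Pi$ satisfies
$$J(\pi;r,P^\star)\le J(\pi;r+b_n,\widehat P_n)+H^2\eta\le J(\pi_{n+1};r+b_n,\widehat P_n)+H^2\eta .$$
Let $B=J(\pi_{n+1};b_n,P^\star)=H\,\mathbb E_{d^{\pi_{n+1}}}b_n$. Lemma 14, applied to rewards bounded by $H+1$, gives
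$$J(\pi_{n+1};r+b_n,\widehat P_n)\le J(\pi_{n+1};r,P^\star)+B+(H+1)(B+H^2\eta).$$
Combine the two displays and use $H+2\le3H$. ∎

### A.3 Regret Upper Bound for Closure Bonuses

Let $\mathrm{cl}$ assign a set of pairs to each finite list $T$ of pairs. We require that $\mathrm{cl}(T)$ contains the null symbol and can only grow when entries are inserted into $T$.

**Lemma 11.** *Suppose that, for an integer $m\ge1$, a number $C\ge1$ and $\eta\le1/(2CN^2)$:*

- *(a) any sequence in which no entry lies in the closure of its predecessors has length at most $m$;*
- *(b) $D_{P,Q}(x)\le C\sum_{y\in T}D_{P,Q}(y)+\eta$ for all $P,Q$ and all $x\in\mathrm{cl}(T)$.*

*Take $K=1$ and $M=\lceil80\beta C^4m^2N^8\rceil$. Suppose $b_n=H$ outside $\mathrm{cl}(x_1,\dots,x_n)$ and $0\le b_n\le1/N$ inside it. Then the algorithm attains error $15H^3m/N$.*

*Proof.* Let $z_1,z_2,\dots$ be i.i.d. from a distribution $\nu$. The probabilities $\Pr[z_j\notin\mathrm{cl}(z_1,\dots,z_{j-1})]$ are nonincreasing in $j$, and by (a) they sum to at most $m$.

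Put $q=2mN^2$, and call $x$ *typical for $\nu$* if $\Pr[x\in\mathrm{cl}(z_1,\dots,z_q)]\ge1/2$. By Markov's inequality, a draw from $\nu$ is atypical with probability at most $2m/q=1/N^2$. For typical $x$, take expectations in (b) conditionally on $x\in\mathrm{cl}(z_1,\dots,z_q)$. This gives, for all $P,Q$ simultaneously,
$$D_{P,Q}(x)\le2Cq\,\mathbb E_\nu D_{P,Q}+\eta .$$

With probability at least $1-2/N$, the event of Lemma 9 holds and every $x_i$ is typical for $d^{\pi_i}$. Then (b) and Cauchy–Schwarz show that every $x\in\mathrm{cl}(x_1,\dots,x_n)$ satisfies
$$D_n(x)\le2C^2qN\sqrt{5\beta/M}+(CN+1)\eta\le2/N .$$
So Lemma 10 applies with $2/N$ in place of $\eta$.

By (a), $\sum_{n<N}b_n(x_{n+1})\le Hm+1$. Moreover, $x_{n+1}$ has conditional law $d^{\pi_{n+1}}$. The first policy and the failure event together contribute at most $3H/N$. The error is therefore at most
$$\big(3H+3H^2(Hm+1)+6H^3\big)/N\le15H^3m/N .\qquad∎$$

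### A.4 Concluding the Upper Bounds

**Proof of Theorem 1(1).** Factor a rank-$k^\star$ matrix with the required zeros as $\langle w_{P,Q},\phi(x)\rangle$. Let $\mathrm{cl}(T)=\{x:\phi(x)\in\mathrm{span}\,\phi(T)\}$. Then (a) holds with $m=k^\star$.

If $x\in\mathrm{cl}(T)$ and $D_{P,Q}(x)>0$, then $\langle w_{P,Q},\phi(y)\rangle\ne0$ for some $y\in T$, and so $D_{P,Q}(y)\ge\Delta$. Hence (b) holds with $C=1/\Delta$ and $\eta=0$.

Take $N=\lceil15H^3k^\star/\epsilon\rceil$, $K=1$ and $c=\lambda^{1/4}$. As $\lambda\to0$, the untruncated elliptical bonus tends to $0$ on the span of the sampled features and to infinity off it. There are finitely many pairs and finitely many lists of length at most $N$. So for small enough $\lambda$, the bonus satisfies the hypothesis of Lemma 11. ∎

**Proof of Theorem 8.** Let $\mathrm{cl}(T)$ consist of the $x$ for which $\psi(x)$ is within $\rho$ of a $\{-1,0,1\}$-combination of $\psi(T)$.

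For a sequence of length $m$ as in (a), the $2^m$ subset sums of its features are more than $\rho$ apart. To see this, consider the last index at which two subsets differ. These sums lie in a ball of radius $m$, so $2^m\le(3m/\rho)^d$. This implies $m\le2d\log_2(6d/\rho)$.

Let $f(u)$ be the total variation distance between $\xi$ and $\xi+u$ modulo one. Translation invariance makes $f$ even and subadditive, and Pinsker's inequality gives $f(u)\le\|u\|/(2\sigma)$. The disagreement of $W$ and $W'$ is $f((W-W')\psi(x))$. Hence (b) holds with $C=1$ and $\eta=F\rho/\sigma\le1/(2N^2)$.

Lemma 11 now gives error $O(H^3d\ln(6d/\rho)/N)$. ∎

**Proof of Theorem 4(1).** For $P\in\mathcal P$, let $Z_n(P)$ count the step-1 samples up to iteration $n$ at which $D_{P,P^\star}>\delta$. The process
$$\exp\Big(Z_n(P)-2K\sum_{i\le n}d^{\pi_i}(D_{P,P^\star}>\delta)\Big)$$
is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-1/N$, its exponent is at most $\beta$ for all $P$ and $n$.

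On this event and that of Lemma 9,
$$Z_n(\widehat P_n)\le10KN\beta/(M\delta^2)+\beta\le2K\delta .$$
Let $A$ be the separating matrix for $(\widehat P_n,P^\star)$. Then
$$\mathrm{tr}(A\Sigma_n)\le\lambda k/\delta+N\gamma+Z_n(\widehat P_n)/(K\delta)\le4,$$
so $A\preceq4\Sigma_n^{-1}$. Thus $D_n(x)\ge\gamma$ forces $b_n(x)=H$, and Lemma 10 applies with $\eta=\gamma$.

The average of $b_n^2$ over the next step-1 batch is at most
$$4H^2\min\{1,\mathrm{tr}(\Sigma_n^{-1}S_{n+1})\}\le8H^2\ln\frac{\det\Sigma_{n+1}}{\det\Sigma_n}.$$
Summing gives $\mathbb E\sum_{n<N}\mathbb E_{d^{\pi_{n+1}}}b_n^2\le8H^2k\ln(1+N/\delta)$. By Cauchy–Schwarz, the error is at most
$$3H/N+3H^3\gamma+3H^3\sqrt{8k\ln(1+N/\delta)/N}.$$
Finally, use $1/(2\gamma)\le N\le1/\delta$. ∎

**Proof of Proposition 6.** Apply Lemma 15 modulo the kernel of the seminorm. This gives $A_0\succeq0$ with $\|v\|_*^2\le v^\top A_0v\le k\|v\|_*^2$. Set $A=(L/\gamma)^4A_0$ and $\delta=\gamma^4/(kL^6)$, so that $A\preceq I/\delta$.

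If $D_{P,Q}(x)\ge\gamma$, then $\|\phi(x)\|_*\ge\gamma^2/L^2$, and the quadratic form is at least $1$. If $D_{P,Q}(x)\le\delta$, then $\|\phi(x)\|_*\le L\delta$, and the form is at most $\delta\le\gamma$.

For linear MDPs, take $\|v\|_*=\frac12\|(\mu-\mu')v\|_1$. Its value at $\psi(x)$ is the disagreement.

For KNRs, take $\|v\|_*=\|(W-W')v\|/\sigma$. With $t=\|\psi(x)\|_*$, the disagreement is $\Pr[|\mathcal N(0,1)|\le t/2]$. This lies between $\min\{t,1\}/3$ and $\min\{t,1\}$.

For mixtures, let $p=(p_1,\dots,p_d)$ be the base densities at $x$, and set $\phi(x)=\frac1d\int pp^\top/\sum_ip_i$. Its entries are nonnegative and sum to one, so $\|\phi(x)\|_F\le1$. If $u$ is the difference of two weight vectors, take $\|V\|_*=d\,|u^\top Vu|\le2d\|V\|_F$. Then $\|\phi(x)\|_*=\int(u^\top p)^2/\sum_ip_i$. This is at most $2D_{P,Q}(x)$ because $\|u\|_\infty\le1$, and at least $4D_{P,Q}(x)^2/d$ by Cauchy–Schwarz. ∎

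## B Lower Bound Analysis

### B.1 A Trap from a Linear Relation

**Lemma 12.** *Suppose $\phi(x^\star)=\sum_i\alpha_i\phi(y_i)+z$, where the $y_i$ are distinct, $D_{P,Q}(x^\star)\ge\gamma>0$ and $D_{P,Q}(y_i)\le\delta$. Put $w_i=1+|\alpha_i|$ and $Z=1+\sum_iw_i$. If*
$$2c\|z\|/\sqrt\lambda\le\gamma/16,\qquad NM\delta\le1/8,\qquad\delta\le\gamma/(4Z),$$
*then PC-MLP is trapped at level $\gamma/(16Z)$.*

*Proof.* Let the initial distribution put mass $1/Z$ on the state of $x^\star$ and mass $w_i/Z$ on the state of $y_i$, adding masses when states coincide. The class $\Pi$ has two policies. At step $0$, the policy $\pi_-$ plays each $y_i$ with overall probability $w_i/Z$, and $\pi_+$ plays $x^\star$ with overall probability $1/Z$. Both stop otherwise, and both stop at step $1$.

Choose a set $U$ with $Q(U|x^\star)-P(U|x^\star)\ge\gamma$. Stopping pays $1/2$ at step $0$ and $\mathbf 1_U(s)/4$ at step $1$. Set
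$$r_0(y_i)=\tfrac12-\tfrac14P(U|y_i),\qquad r_0(x^\star)=\tfrac12-\tfrac14P(U|x^\star)-\tfrac\gamma8 .$$
Under $P$, the values of $\pi_-$ and $\pi_+$ are $1/2$ and $1/2-\gamma/(8Z)$. Under $Q$, they are at most $1/2+\delta/4$ and at least $1/2+\gamma/(8Z)$. Let $P^\star=Q$ and $\pi_1=\pi_-$. Then $\mathrm{Gap}(\pi_-)\ge\gamma/(16Z)$.

The bonus is a truncated norm of $\phi$, so for any data,
$$b_n(x^\star)\le\sum_iw_ib_n(y_i)+2c\|z\|/\sqrt\lambda .$$
The bonus advantage of $\pi_+$ is thus at most $\gamma/(16Z)$. Hence the planner strictly prefers $\pi_-$ whenever $\widehat P_n=P$.

Let step 2 return $P$ whenever this is allowed, and consider $N$ batches collected by $\pi_-$. If the transitions came from $P$, Markov's inequality for likelihood ratios would show that $P$ is allowed in every batch, except with probability $N|\mathcal P|\exp(-\beta)=1/8$. Drawing them from $Q$ changes this probability by at most $NM\delta\le1/8$. So with probability at least $3/4$, every iterate is $\pi_-$. ∎

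**Proof of Theorem 1(2).** Let $V_{P,Q}$ be the span of the features at which $D_{P,Q}$ vanishes. Suppose that $\phi(x)\notin V_{P,Q}$ whenever $D_{P,Q}(x)>0$. A generic $w_{P,Q}\in V_{P,Q}^\perp$ is then orthogonal to none of these finitely many vectors. The matrix $\langle w_{P,Q},\phi(x)\rangle$ has the required zeros and rank at most $k<k^\star$, a contradiction.

So Lemma 12 applies with $z=0$ and $\delta=0$, where its conditions hold for all hyperparameters. ∎

**Proof of Corollary 2.** Take a projective plane of order $q$, with $n=q^2+q+1$ points as the actions. Choose a subset $Y_j$ of each line $j$. The states are $0,\dots,n$, and transitions ignore the current state. Model $P_0$ always moves to state $0$. Model $P_j$ moves to $0$ on $Y_j$ and to $j$ elsewhere.

The agreement sets are the $Y_j$ and the sets $Y_i\cap Y_j$, and the latter contain at most one point. In an eluder sequence of length four, the agreement sets for $x_3$ and $x_4$ would both contain the two distinct actions of $x_1$ and $x_2$. They would then be the same set $Y_j$, which would both contain and omit the action of $x_3$. So the eluder dimension is at most $3$.

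The choices of the $Y_j$ give $2^{n(q+1)}$ zero patterns on the rows $(P_0,P_j)$. By Lemma 16, applied to the entries of a product of $n\times k$ and $k\times n$ matrices, rank at most $k\le n$ allows at most $(4n^2)^{2nk}$ patterns. Some choice therefore needs $k\ge(q+1)/(4\log_22n)$, and $q+1\ge\sqrt n$. ∎

**Proof of Theorem 4(2).** Let $P,Q$ be a pair with no separating matrix. Let $\mathcal K$ be the convex hull of the ball of radius $\sqrt{\gamma\delta}$ and the vectors $\pm\phi(y)$ with $D_{P,Q}(y)\le\delta$. By Lemma 15, there is an $A\succ0$ with
$$\overline{\mathcal K}\subseteq\{v:v^\top Av\le\gamma\}\subseteq\sqrt k\,\overline{\mathcal K}.$$
The first inclusion gives $A\preceq I/\delta$ and the second implication of Definition 3. So the first implication fails: some $x^\star$ has $D_{P,Q}(x^\star)\ge\gamma$ and $\phi(x^\star)^\top A\phi(x^\star)<1$.

Then $\phi(x^\star)$ lies in the interior of $\sqrt{k/\gamma}\,\mathcal K$. By Carathéodory's theorem, it has a representation as in Lemma 12 with at most $k+1$ points $y_i$, with $\sum_i|\alpha_i|\le\sqrt{k/\gamma}$, and with $\|z\|\le\sqrt{k\delta}$. Hence $Z\le4k/\sqrt\gamma$.

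The assumed inequality implies the three conditions of Lemma 12, and $\gamma/(16Z)\ge\gamma^2/(64k)$. ∎

**Proof of Corollary 5.** Given separation, apply Theorem 4(1) with a sufficiently small inverse-polynomial $\gamma$.

Conversely, take the hyperparameters for $H=2$ and $\epsilon=\gamma^2/(128k)$, and choose $\delta$ to give equality in Theorem 4(2). If separation failed, the error would be at least $\frac34\gamma^2/(64k)>\epsilon$. ∎

### B.2 Angular KNRs

For $\theta\in\{0,1\}^d$, call $a\in\{0,1\}^d$ *even* or *odd* according to the parity of $\theta\cdot a$. All averages over $a$ are uniform. The key lemma says that, for most $\theta$, no elliptical bonus can favor the odd actions.

**Lemma 13.** *Let $\phi$ map $\{0,1\}^d$ into a Hilbert space. For all but $O(N^2)$ vectors $\theta$, the following holds. For every operator $0\preceq G\preceq I$ with $\mathrm{rank}(I-G)\le N$, the function $b=\min\{\sqrt{\phi^\top G\phi},2\}$ satisfies*
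$$\mathbb E_{\rm odd}\,b\ \le\ \max_{\rm even}b+\tfrac14 .$$

*Proof.* Compressing $G$ to the span of the features, we may assume that the dimension is finite. Put $R=100N$ and $\tau=1/5000$.

*Step 1: shrink the outliers.* The map
$$\Lambda\mapsto I/N+\mathbb E\big[\phi\phi^\top\min\{1,R/(\phi^\top\Lambda^{-1}\phi)\}\big]$$
is continuous, bounded, and increasing in the semidefinite order. Its iterates from $I/N$ therefore converge to a fixed point $\Lambda$. Define
$$\tilde\phi=\phi\,\min\{1,R/(\phi^\top\Lambda^{-1}\phi)\}^{1/2},\qquad \Sigma=\mathbb E\,\tilde\phi\tilde\phi^\top,\qquad u=\Lambda^{-1/2}\tilde\phi .$$
Then $\Lambda=I/N+\Sigma$ and $\|u\|^2\le R$, with equality on the set $B=\{a:\tilde\phi(a)\ne\phi(a)\}$.

Split $\Lambda=\Lambda_0+\Lambda_1$ spectrally, where $\Lambda_0$ keeps the eigenvalues that are at most $2/N$. Then $\Lambda_1\preceq2\Sigma$. None of these objects depends on $\theta$ or $G$.

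*Step 2: discard a few $\theta$.* Let $E_\theta=\mathbb E[(-1)^{\theta\cdot a}uu^\top]$. The functions $uu^\top$, $u^\top\Lambda_0u$ and $\mathbf 1_B$ are bounded by $R$ (in Frobenius norm), $200$ and $1$. By Parseval's identity, all but $O(N^2)$ vectors $\theta$ are nonzero and satisfy
$$\|E_\theta\|_F\le\tau,\qquad|\mathrm{tr}(\Lambda_0E_\theta)|\le\tau,\qquad|\mathbb E[(-1)^{\theta\cdot a}\mathbf 1_B]|\le\tau .$$
Fix such a $\theta$ and any admissible $G$. We may assume that $b_{\max}:=\max_{\rm even}b<2$, since otherwise there is nothing to prove.

*Step 3: few points were shrunk.* Let $\Sigma_e=\mathbb E_{\rm even}\tilde\phi\tilde\phi^\top$, with eigenvalues $s_1\ge s_2\ge\cdots$. We have $\mathrm{tr}(G\Sigma_e)\le4$, and $G$ dominates a projection of codimension at most $N$. Hence $\sum_{i>N}s_i\le4$. Since $\Lambda\succeq I/N+\Sigma_e/2$,
$$\mathbb E_{\rm even}\|u\|^2=\mathrm{tr}(\Lambda^{-1}\Sigma_e)\le\sum_i\frac{s_i}{1/N+s_i/2}\le2N+4N .$$
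So $\Pr_{\rm even}[B]\le0.06$, and therefore $\Pr_{\rm odd}[B]\le0.06+2\tau$.

*Step 4: compare second moments.* Let $g_e$ and $g_o$ be the even and odd averages of $\tilde\phi^\top G\tilde\phi$, and put $g=(g_e+g_o)/2=\mathrm{tr}(G\Sigma)$. Then
$$g_e-g=\mathrm{tr}(\Lambda^{1/2}G\Lambda^{1/2}E_\theta).$$
The matrix $\Lambda^{1/2}G\Lambda^{1/2}-\Lambda_0$ equals
$$\Lambda_1^{1/2}G\Lambda_1^{1/2}+\Lambda_1^{1/2}G\Lambda_0^{1/2}+\Lambda_0^{1/2}G\Lambda_1^{1/2}-\Lambda_0^{1/2}(I-G)\Lambda_0^{1/2}.$$
In Frobenius norm, the first term is at most $\mathrm{tr}(G\Lambda_1)\le2g$. Each cross term is at most $\sqrt{2g}\sqrt{2/N}\le g+1$. The last term is at most $(2/N)\sqrt N\le2$. Step 2 now gives
$$|g_e-g|\le\tau(4g+5).$$
Since $g_e\le b_{\max}^2\le4$, we obtain $g\le5$ and then $g_o\le b_{\max}^2+50\tau$. Finally,
$$\mathbb E_{\rm odd}\,b\le\sqrt{g_o}+2\Pr\nolimits_{\rm odd}[B]\le b_{\max}+0.1+0.12+4\tau\le b_{\max}+\tfrac14 .\qquad∎$$

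**Proof of Theorem 7.** The actions are $\{0,1\}^d$ together with two stopping actions $\bot_0$ and $\bot_1$. Let $\psi(s,a)=a/\sqrt d$. The class consists of the matrices
$$W_{\theta,v}=\tfrac{\sqrt d}{2}\,v\theta^\top,\qquad\theta,v\in\{0,1\}^d .$$
Modulo one, the next state is $\xi$ after an even action and $v/2+\xi$ after an odd one. The cells $U_v=v/2+[-1/4,1/4)^d$ partition the torus. By Chebyshev's inequality, $\Pr[\xi\in U_0]\ge1-16d\sigma^2=15/16$.

Draw $\theta\ne0$ and $v$ uniformly and independently of $\phi$, and let $W_{\theta,v}$ be the true model. The initial state is $0$. The class $\Pi$ contains:

- for each even $y$, the policy $\pi_y$ that plays $y$ and then $\bot_0$;
- the policy $\pi_+$ that plays a uniformly random odd action and then $\bot_1$.

Even actions pay $1/2$ at step $0$, the action $\bot_1$ pays $\mathbf 1_{U_v}(s)$ at step $1$, and all other rewards are zero. Each $\pi_y$ then has gap at least $15/16-1/2=7/16$. The algorithm starts from the policy with $y=0$.

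Consider a reference run in which $\pi_+$ is removed from $\Pi$. The planning value of $\pi_y$ is $1/2+b_n(y)$, and all observed next states are pure noise. This run, including its fitted kernels, is therefore independent of $v$.

The predicted rewards $\mathbb E_{\rm odd}\widehat P_n(U_v|0,a)$ of $\pi_+$ sum to one over $v$, so at most eight of them reach $1/8$. Except with probability $8N/2^d$, the prediction for the true $v$ stays below $1/8$ throughout the run.

Each $\pi_y$ adds a matrix of rank at most one to $\Sigma_n$. So Lemma 13 applies to the features $2c\,\phi(0,\cdot)/\sqrt\lambda$ with $G=\lambda\Sigma_n^{-1}$. Except with probability $O(N^2/2^d)$, every iteration then satisfies
$$J(\pi_+;r+b_n,\widehat P_n)\le\tfrac18+\tfrac14+\max_{\rm even}b_n<\max_yJ(\pi_y;r+b_n,\widehat P_n).$$
On this event the actual run coincides with the reference run and never selects $\pi_+$. Averaging over $(\theta,v)$ gives a fixed task with the stated probability. ∎

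## C Auxiliary Lemmas

**Lemma 14 (Simulation).** *For rewards $g\in[0,G]$ and any models $P,Q$,*
$$|J(\pi;g,P)-J(\pi;g,Q)|\le GH\cdot J(\pi;D_{P,Q},P).$$

*Proof.* Couple the transitions maximally for as long as the two trajectories agree. They separate with probability at most $J(\pi;D_{P,Q},P)$, and their returns differ by at most $GH$. ∎

**Lemma 15 (John, 1948).** *For every origin-symmetric convex body $\mathcal K\subset\mathbb R^k$, there is a centered ellipsoid $\mathcal E$ with $\mathcal K\subseteq\mathcal E\subseteq\sqrt k\,\mathcal K$.*

**Lemma 16 (Rónyai, Babai and Ganapathy, 2001).** *A sequence of polynomials in $\ell$ variables whose degrees sum to $t$ has at most $\binom{\ell+t}{\ell}$ zero patterns.*
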